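# Optimal oracle complexity of piecewise linear corridor fitting with known changes of concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of fitting a piecewise linear (PWL) function with as few segments as possible between two univariate functions $l<h$. Codsi, Ngueveu and Gendron (Math Program Comput 17:265–306, 2025) solve it with logarithmically many oracle calls per segment when the corridor is convex or concave. When the concavity changes, their guarantees lose either the logarithmic cost or optimality. We obtain both. Suppose that the domain has length $L$ and is divided into $k$ given intervals on which each boundary is convex or concave. Suppose also that the slopes vary by at most a given total $V$ inside these intervals, and that $h-l>4\varepsilon$. Let $m$ be $k$ plus the optimal number of segments. With $O(m\log(2+VL/(\varepsilon m^2)))$ function evaluations and real arithmetic operations, we compute a PWL function that lies in the corridor and has no more segments than an optimal one for the corridor narrowed by $\varepsilon$. No derivatives are used, and the same bound holds when the PWL function must be continuous. We prove a matching worst-case lower bound whenever $VL/(\varepsilon m^2)$ exceeds an absolute constant, even for randomized algorithms that see all derivatives.

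**Keywords** Piecewise linear functions · Corridor fitting · Guaranteed tolerance · Oracle complexity · Lower bounds · Minimum-link paths

**Mathematics Subject Classification** 41A15 · 65D07 · 68Q25 · 90C30

## 1 Introduction

A standard way to solve a mixed-integer nonlinear program is to replace its nonlinear terms by piecewise linear (PWL) functions. The accuracy of the resulting model depends on the pointwise error, and its size depends on the number of segments. This leads to the *corridor fitting problem*: given $l<h$, find a PWL function $g$ with $l\le g\le h$ that has the fewest segments. Approximation, overestimation and underestimation with absolute or relative tolerances all have this form.

Our setting has the following features.

- The boundaries are accessed through an oracle, and the output must lie between them on the whole domain.
- The points where their concavity changes are known. They divide the domain into $k$ zones.
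- The boundaries need not be differentiable, and they need not have the same concavity.
- We treat both the version that allows jumps in $g$ and the version that forbids them.

Rebennack and Kallrath [14], Rebennack and Krasko [15], and Kong and Maravelias [9] solve the continuous version by refining a discretization and solving a mathematical program at each iteration. Warwicker and Rebennack [18] replace this program by the algorithm of Imai and Iri [8], which is linear in the number of sample points. We know of no logarithmic bound on the number of evaluations for these methods.

Ngueveu [11] allows jumps, which makes it optimal to take each segment as long as possible.

Codsi, Ngueveu and Gendron [4] introduced corridors, and their work is the closest to ours. On a differentiable convex or concave corridor, they find each segment with $O(\log(1/\varepsilon))$ calls to the boundaries and their derivatives, where $\varepsilon$ is the numerical precision. Across a change of concavity, their exact method combines root finding with repeated runs of the algorithm of O'Rourke [12], and its worst-case guarantee is termination once the corridor is sampled at step $\varepsilon$. Their heuristic keeps the logarithmic cost when $l$ and $h$ have the same concavity everywhere, but it may add $k-1$ segments. Their output is guaranteed to be continuous only on convex or concave corridors. The recent review in [7] presents [4] and [18] as the leading univariate methods.

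Let $L$ be the length of the domain, let $V$ bound the variation of the slopes inside the zones, and let $m$ be $k$ plus the optimal number of segments. We assume that $V$ is given and that $h-l>4\varepsilon$. A solution is *$\varepsilon$-optimal* if it fits the corridor and has no more segments than the best solution for the corridor narrowed by $\varepsilon$ on each side. Our contributions are the following.

(I) An $\varepsilon$-optimal solution of either version can be computed from function values alone, with
$$O\!\left(m\log\left(2+\frac{VL}{\varepsilon m^2}\right)\right)\tag{1}$$
oracle calls and arithmetic operations (Theorem 1).

(II) If the optimum is unchanged by narrowing or widening the corridor by some unknown $\gamma\in(0,\varepsilon]$, an exactly optimal solution can be computed and certified at cost $O(m\log(2+VL/\gamma))$ (Corollary 1).

(III) Bound (1) is optimal in the worst case whenever $VL/(\varepsilon m^2)$ exceeds an absolute constant. This remains true for randomized algorithms, absolute tolerances, smooth functions, and oracles that return all derivatives (Theorem 2).

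The factor $m^2$ in (1) is a gain even on convex corridors. For a fixed nonlinear $C^2$ function with finitely many zones, an absolute tolerance $\delta$ and $\varepsilon=\delta/1000$, the average cost per segment stays bounded as $\delta\to0$ (Remark 2).

Several of our tools are classical. Section 3 recasts the window method of Imai and Iri [8] and Suri [17]. Tracking extreme slopes is due to O'Rourke [12], and Lemma 4 is a form of the bridge search of Overmars and van Leeuwen [13]. Algorithms for curved polygons, such as those of [5], take exact tangents and intersections as primitives, whereas here their cost is what must be bounded. The main new step is to show that the best line is one of four candidates, all of which can be obtained without nested binary searches.

## 2 Definitions

The first two definitions follow [4].

**Definition 1** (*PWL function*) A function $g$ on $\mathbb D=[x_-,x_+]$ is PWL with $n$ segments if there are breakpoints $x_-=y_0<\dots<y_n=x_+$ such that $g$ is affine on each $[y_{i-1},y_i)$ and on $[y_{n-1},y_n]$. We call affine functions *lines*.

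**Definition 2** (*Corridor*) Continuous functions $l<h$ on $\mathbb D$ define the corridor $\mathcal C=\{(x,y):l(x)\le y\le h(x)\}$. A function $g$ *fits* $\mathcal C$ if $l\le g\le h$ on $\mathbb D$.

We write $n^*(\mathcal C)$ for the least number of segments of a PWL function fitting $\mathcal C$, and $n^c(\mathcal C)$ for the least number when continuity is required. The corridor between $l+\varepsilon$ and $h-\varepsilon$ is denoted by $\mathcal C_\varepsilon$. Since $l$ and $h$ are continuous, each segment of a fitting function lies in the corridor on its closed interval.

If $f$ is convex or concave on $I=[c,d]$, its *slope variation* is $v(f,I)=|f'(d^-)-f'(c^+)|$.

**Definition 3** (*Instance*) An instance consists of an oracle returning $(l(x),h(x))$ at any $x\in\mathbb D$, together with:

- a division of $\mathbb D$ into closed intervals $I_1,\dots,I_k$, the *zones*, on each of which $l$ is convex or concave and $h$ is convex or concave;
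- a finite $V>0$ with $\sum_i\big(v(l,I_i)+v(h,I_i)\big)\le V$;
- a precision $\varepsilon>0$ with $h-l>4\varepsilon$.

We put $L=x_+-x_-$, $\kappa=VL/\varepsilon$ and $m=n^*(\mathcal C)+k$.

**Definition 4** (*$\varepsilon$-optimality*) A PWL function is $\varepsilon$-optimal if it fits $\mathcal C$ and has at most $n^*(\mathcal C_\varepsilon)$ segments. In the continuous version, it must fit $\mathcal C$, be continuous, and have at most $n^c(\mathcal C_\varepsilon)$ segments.

The *cost* of an algorithm counts oracle calls, exact real arithmetic operations, comparisons and operations on indices.

**Remark 1** The uniform corridors of [4] with finitely many changes of concavity satisfy Definition 3 for small $\varepsilon$, and the derivative oracle used there gives $V$ in $O(k)$ calls. In [4] the precision applies to abscissae. We measure it vertically, which gives a guarantee on the final number of segments. Some precision parameter is unavoidable: by Theorem 2, the cost of exact optimality is not bounded by any function of $m$.

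**Definition 5** (*Regular polygonal corridor*) A corridor is regular polygonal if points called *knots*, including $x_\pm$, divide $\mathbb D$ into closed *blocks* on each of which:

1. $l$ and $h$ are PWL on a common grid, and each is convex or concave;
2. $l$ is convex, or $h$ is concave, or $h-l$ is monotone.

Both conditions are preserved when a knot is added.

## 3 Fitting a piecewise linear function through a polygonal corridor

In Sects. 3 and 4, $l$ and $h$ bound a regular polygonal corridor $\mathcal P$ with $K$ blocks of at most $M$ edges each. Any vertex can be read at cost $O(1)$ from its block and its index. We will solve both versions exactly on $\mathcal P$ at a cost logarithmic in $M$.

### 3.1 Overview of the algorithm

To treat both versions together, we let the upper and lower constraints begin at different points. A *start* is a pair $(a,b)\in\mathbb D^2$ with $x_0:=\max(a,b)<x_+$. For $x\ge x_0$, a line $p$ is *admissible up to $x$* if
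$$p\le h\text{ on }[a,x]\qquad\text{and}\qquad p\ge l\text{ on }[b,x].$$

A line $p$ is *blocked at $e<x_+$ with pivot $t$* if it is admissible up to $e$ and there are $u<t<e$ satisfying one of the following.

- *Lower case:* $u\ge b$, $t\ge a$, $p(u)=l(u)$, $p(t)=h(t)$, $p(e)=l(e)$, and $p<l$ immediately to the right of $e$.
- *Upper case:* $u\ge a$, $t\ge b$, $p(u)=h(u)$, $p(t)=l(t)$, $p(e)=h(e)$, and $p>h$ immediately to the right of $e$.

In both cases $t\ge x_0$. The reflection $(l,h,a,b)\mapsto(-h,-l,b,a)$ exchanges the two cases, so our proofs treat only the lower one.

**Algorithm 1** Optimal fitting of $\mathcal P$

1. Set $(a,b)\leftarrow(x_-,x_-)$, $e_0\leftarrow x_-$ and $j\leftarrow1$.
2. If some line is admissible up to $x_+$, call it $p_j$, set $e_j\leftarrow x_+$ and go to step 5.
3. Otherwise, find a line $p_j$ blocked at some $e_j$ with pivot $t_j$.
4. If jumps are allowed, set $(a,b)\leftarrow(e_j,e_j)$. If not, set $(a,b)\leftarrow(t_j,e_j)$ in the lower case and $(a,b)\leftarrow(e_j,t_j)$ in the upper case. Increase $j$ and go to step 2.
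5. Return $p_1,\dots,p_j$. Switch from $p_i$ to $p_{i+1}$ at $e_i$ if jumps are allowed, and at their intersection otherwise.

### 3.2 Optimality of a sequence of blocked lines

**Lemma 1** *Fix a start.*

*(i) Some line is admissible beyond $x_0$. If no line is admissible up to $x_+$, a blocked line exists.*

*(ii) Let $p$ be blocked at $e$ with pivot $t$, and let $q$ be admissible up to $z>t$. Then $z\le e$. Moreover, on $[t,\infty)$ we have $q\le p$ in the lower case and $q\ge p$ in the upper case.*

*Proof* (i) Take a line through the midpoint of the corridor at $x_0$. Give it a large positive slope if $a<b$, and a large negative slope if $b<a$. It is admissible slightly beyond $x_0$.

For $x>x_0$, the lines admissible up to $x$ form a compact set that shrinks as $x$ grows. By compactness and continuity, there is a largest $e$ up to which some line $p$ is admissible. Suppose that $e<x_+$. The boundaries are PWL, so $p$ violates one constraint immediately to the right of $e$, say the lower one.

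The sets $S=\{u\in[b,e]:p(u)=l(u)\}$ and $T=\{t\in[a,e]:p(t)=h(t)\}$ are compact and disjoint, and $e\in S$. If $u<t$ for some $u\in S$ and $t\in T$, then $p$ is blocked. Otherwise, choose $c$ with $T\subset(-\infty,c)$ and $S\subset(c,\infty)$. For small $\eta>0$, the line $p(x)+\eta(x-c)$ is strictly below $h$ on $[a,e]$ and strictly above $l$ on $[b,e]$. It is then admissible beyond $e$, a contradiction.

(ii) We have $q(u)\ge p(u)$ and $q(t)\le p(t)$, so $q\le p$ on $[t,\infty)$. Hence $q<l$ immediately to the right of $e$, and $z\le e$. □

**Proposition 1** *Algorithm 1 returns a PWL function fitting $\mathcal P$ with $n^*(\mathcal P)$ segments or, in the continuous version, a continuous one with $n^c(\mathcal P)$ segments. It performs one round per segment.*

*Proof* In round $j$ we have $x_0=e_{j-1}<e_j$, so $p_j$ lies in $\mathcal P$ on $[e_{j-1},e_j]$. If $p_j$ is blocked, then $e_{j-1}\le t_j<e_j$.

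*Feasibility.* Only the continuous version needs an argument. Let $p_j$ be blocked in the lower case. Then
$$p_{j+1}(t_j)\le h(t_j)=p_j(t_j),\qquad p_{j+1}(e_j)\ge l(e_j)=p_j(e_j),$$
and $p_{j+1}\ge l>p_j$ immediately to the right of $e_j$. So $p_{j+1}-p_j$ is strictly increasing and vanishes at some $z_j\in[t_j,e_j]$. On $[z_j,e_j]$ we have $l\le p_j\le p_{j+1}\le h$. Thus $p_{j+1}$ lies in $\mathcal P$ on $[z_j,e_{j+1}]$. The $z_j$ are nondecreasing, so the output is continuous and fits $\mathcal P$.

*Optimality.* Let $g$ be any solution of the version considered, with lines $q_1,q_2,\dots$ and breakpoints $y_0<y_1<\cdots$. We prove by induction that, in each round $j$ with a blocked line, $q_j$ exists and
$$y_j\le t_j\quad\text{or}\quad q_j\text{ is admissible up to }y_j\text{ for the start of round }j.\tag{2}$$
By Lemma 1(ii), (2) implies $y_j\le e_j<x_+$, so $q_{j+1}$ exists. It follows that $g$ has at least as many segments as there are rounds.

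Statement (2) is clear for $j=1$. Assume it for $j$, and suppose that $y_{j+1}>t_{j+1}$. Then $y_j\le e_j<y_{j+1}$, so $q_{j+1}$ lies in $\mathcal P$ on $[e_j,y_{j+1}]$. This suffices when jumps are allowed.

In the continuous version, with $p_j$ in the lower case, it remains to show that $q_{j+1}\le h$ on $[t_j,y_j]$ when $y_j>t_j$. Continuity of $g$ and Lemma 1(ii) give $q_{j+1}(y_j)=q_j(y_j)\le p_j(y_j)$. Also, $q_{j+1}>p_j$ immediately to the right of $e_j\ge y_j$. Hence $q_{j+1}-p_j$ is increasing, and $q_{j+1}\le p_j\le h$ on $[t_j,y_j]$. □

## 4 Blocked line problem

We now implement steps 2 and 3 of Algorithm 1. We fix a start and add $a$ and $b$ to the knots for the duration of the round.

### 4.1 Reduction to four candidates

For $x\ge x_0$, define
$$s^+(x)=\min_{\substack{u\in[b,x],\ t\in[a,x]\\u<t}}\frac{h(t)-l(u)}{t-u},\qquad s^-(x)=\max_{\substack{u\in[a,x],\ t\in[b,x]\\u<t}}\frac{l(t)-h(u)}{t-u},$$
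with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Since $h>l$, the quotients tend to $+\infty$ and $-\infty$ respectively as $t-u\to0$. Each extremum over a nonempty set is therefore attained. An optimal pair $(u,t)$ is a *witness*, and the line through its two boundary points is a *witness line*.

A line of slope $s$ admissible up to $x$ exists exactly when $l(u)-su\le h(t)-st$ for all $u\in[b,x]$ and $t\in[a,x]$. This is equivalent to
$$s^-(x)\le s\le s^+(x).\tag{3}$$
If $s^-(x)\le s^+(x)<\infty$, a witness forces the intercept for the slope $s^+(x)$. The witness line of $s^+(x)$ is then admissible up to $x$.

The next lemma removes the need to search for the point where $s^-$ and $s^+$ meet.

**Lemma 2** *Let $\alpha<\beta$ be consecutive knots with $\alpha\ge x_0$, $s^-(\alpha)\le s^+(\alpha)$ and $s^-(\beta)>s^+(\beta)$. Choose any witness for each finite value among $s^\pm(\alpha)$ and $s^\pm(\beta)$. Then one of these witness lines is blocked, with its witness as the pair $(u,t)$ of the definition.*

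*Proof* By (3) and Lemma 1, some line $p$ is blocked at a point $e\in[\alpha,\beta)$. Assume the lower case, with contacts $u<t<e$, and let $s$ be the slope of $p$. For any $u'<t'$,
$$\frac{h(t')-l(u')}{t'-u'}-s=\frac{(h-p)(t')+(p-l)(u')}{t'-u'}.\tag{4}$$
This expression vanishes at $(u,t)$.

Suppose that $t\le\alpha$. Both terms of the numerator are nonnegative for every pair defining $s^+(\alpha)$, and $(u,t)$ is such a pair. So both terms vanish at every witness $(u',t')$ of $s^+(\alpha)$, and the witness line is $p$. Moreover $t'<e$, because $t'\le\alpha\le e$ and $p(e)<h(e)$.

Suppose now that $t>\alpha$. On $[\alpha,e]$, the function $h-p$ is nonnegative, vanishes at the interior point $t$, and is positive at $e$. It is therefore not concave. So it is convex on $[\alpha,\beta]$, and hence positive and increasing on $[e,\beta]$. Consider a pair $(u',t')$ defining $s^+(\beta)$. If $u'\le e$, both terms in (4) are nonnegative. If $u'>e$, their sum is at least $(h-p)(u')+(p-l)(u')>0$. So both terms vanish at every witness of $s^+(\beta)$. The witness line is $p$, and $t'<e$. □

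Regularity allows us to ignore pairs that lie strictly inside one block.

**Lemma 3** *If $x\ge x_0$ is a knot and $(u,t)$ is a witness of $s^+(x)$, then $[u,t]$ contains a knot.*

*Proof* Otherwise $\alpha<u<t<\beta$ for some block $[\alpha,\beta]$. This block lies in $[x_0,x]$, because $a$, $b$ and $x$ are knots. Let $p$ be the witness line. Minimality of the quotient gives $p\ge l$ on $[\alpha,t]$ and $p\le h$ on $[u,\beta]$.

On $[\alpha,t]$, the function $p-l$ is nonnegative, vanishes at the interior point $u$, and is positive at $t$. So $l$ is not convex on the block. Thus $p-l$ is convex there, and its local minimum $0$ is global. In the same way, $h$ is not concave, and $h-p$ is convex and nonnegative on the block.

Since $(h-p)(u)>0=(h-p)(t)$, convexity gives
$$(h-l)(\alpha)\ge(h-p)(\alpha)>(h-p)(u)=(h-l)(u).$$
Symmetrically, $(h-l)(\beta)>(h-l)(t)$. So $h-l$ is not monotone either, which contradicts Definition 5. □

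### 4.2 Computing the extreme slopes

Let $\beta_0=\min(a,b)<\beta_1<\cdots$ be the knots from $\min(a,b)$ onward. Define the *parts* $A_{2r}=\{\beta_r\}$ and $A_{2r+1}=[\beta_r,\beta_{r+1}]$. A part is *lower* if it lies in $[b,x_+]$ and *upper* if it lies in $[a,x_+]$. It can be both. Put
$$\hat l_i(s)=\max_{u\in A_i}\,(l(u)-su),\qquad \hat h_j(s)=\min_{t\in A_j}\,(h(t)-st).$$

**Lemma 4** *Let $i<j$ and $B\in\{\hat l_j,\hat h_j\}$. Then $\hat l_i-B$ is nondecreasing, and the crossing slope $\chi=\sup\{s:\hat l_i(s)\le B(s)\}\in[-\infty,+\infty]$ can be computed at cost $O(\log 2M)$.*

*Proof* Let $c=\max A_i\le\min A_j$. The function $F(s)=\hat l_i(s)+cs$ is nondecreasing, and $G(s)=B(s)+cs$ is nonincreasing. This proves the first claim.

Both functions are continuous and PWL. If $l$ is concave on $A_i$, the breakpoints of $\hat l_i$ are the slopes of the edges of $l$, which are already sorted. If $l$ is convex, only the two ends of $A_i$ matter and there is at most one breakpoint. The situation for $h$ is symmetric. So a breakpoint of given rank, and the function value there, can be read at cost $O(1)$.

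For each of $F$ and $G$, we keep the range of breakpoints not yet compared with $\chi$. Let $s$ and $s'$ be their respective medians.

- If $F(s)\le G(s')$, then $F\le G$ at $\min(s,s')$, so $\min(s,s')\le\chi$.
- If $F(s)>G(s')$, then $F>G$ at $\max(s,s')$, so $\max(s,s')>\chi$.

In both cases one range is halved. After $O(\log 2M)$ steps one range is empty, and the corresponding function is affine on a known interval, possibly unbounded, that brackets $\chi$. Any breakpoint of the other function can now be compared with $\chi$ at cost $O(1)$, so one binary search empties the second range. Solving one linear inequality then gives $\chi$. □

**Lemma 5** *The values $s^\pm(\beta_r)$ at the knots $\beta_r\ge x_0$, with witnesses for the finite ones, can be computed in order of increasing $r$. The total cost up to $\beta_r$ is $O((r+1)\log 2M)$.*

*Proof* By reflection it suffices to treat $s^+$. Let
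$$\sigma_J=\sup\{s:\ \hat l_i(s)\le\hat h_j(s)\text{ for all }i<j\le J\text{ with }A_i\text{ lower and }A_j\text{ upper}\}.$$
This is the minimum of $(h(t)-l(u))/(t-u)$ over $u<t$ with $u\in A_i$ and $t\in A_j$ for such indices. By Lemma 3, the smallest parts containing the two points of a witness are distinct. Hence $\sigma_{2r}=s^+(\beta_r)$.

We process the parts in order. Before processing $A_j$, we hold $\sigma=\sigma_{j-1}$ and the envelope $E=\max\{\hat l_i:i<j,\ A_i\text{ lower}\}$ on $(-\infty,\sigma]$. The envelope is stored as a list of consecutive closed intervals, each labelled by an index $i$ such that $E=\hat l_i$ on it. Initially $\sigma=+\infty$ and the list is empty. By Lemma 4, $E-\hat h_j$ and $E-\hat l_j$ are nondecreasing. This justifies the following two updates, performed in order.

1. If $A_j$ is upper and the list is nonempty, we discard the slopes where $E>\hat h_j$. Take the rightmost interval $[s',s'']$, with label $i$, and compute the crossing slope $\chi$ of $\hat l_i$ and $\hat h_j$. If $\chi<s'$, delete the interval and repeat. Otherwise, set both its right end and $\sigma$ to $\min(s'',\chi)$.
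2. If $A_j$ is lower, we insert $\hat l_j$. Take the leftmost interval $[s',s'']$, if there is one, with label $i$, and compute the crossing slope $\chi$ of $\hat l_i$ and $\hat l_j$. If $\chi\ge s''$, delete the interval and repeat. Otherwise, set its left end to $\max(s',\chi)$. Finally, cover the remaining left portion of $(-\infty,\sigma]$ by one interval labelled $j$.

Each part creates at most one interval. All but at most two of its calls to Lemma 4 delete an interval. The number of calls is therefore linear in the number of parts.

To obtain a witness, we record the pair $(i,j)$ that last decreased $\sigma$. Then $\hat l_i(\sigma)=\hat h_j(\sigma)$. Points $u\le t$ attaining these two extrema are found by binary search. They are distinct because $l<h$, so they form a witness. □

### 4.3 The resulting procedure

**Algorithm 2** One round of Algorithm 1

1. Compute $s^\pm(\beta)$ at the successive knots $\beta\ge x_0$, until $s^-(\beta)>s^+(\beta)$ or $\beta=x_+$.
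2. If $s^-(\beta)\le s^+(\beta)$, return the witness line of $s^+(x_+)$.
3. Otherwise, let $\alpha$ be the knot preceding $\beta$. Test the candidates of Lemma 2 and return one that is blocked.

**Proposition 2** *With Algorithm 2 as a subroutine, the first $\nu$ rounds of Algorithm 1 cost $O((K+\nu)\log 2M)$.*

*Proof* Lemma 1(i) gives $s^-(x_0)\le s^+(x_0)$, so $\alpha\ge x_0$ in step 3. Correctness then follows from (3) and Lemma 2.

To test a candidate $p$ with witness $(u,t)$, we compute the infimum $e$ of the points where it violates a constraint. On each scanned block, $p-l$ and $h-p$ are convex or concave, so this takes $O(1)$ binary searches per block. We accept $p$ if $e>t$ and the violated boundary is the one that $p$ touches at $u$.

With Lemma 5, round $j$ therefore costs $O((1+K_j)\log 2M)$, where $K_j$ counts the original knots in $[\min(a,b),e_j]$. This interval lies in $[e_{j-2},e_j]$, where $e_{-1}=x_-$. Each knot belongs to at most three such intervals, so $\sum_jK_j=O(K)$. □

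## 5 Corridors given by an oracle

We return to the instances of Definition 3. We place a regular polygonal corridor between $\mathcal C_\varepsilon$ and $\mathcal C$, and evaluate its vertices only when they are read. Inner polygonal corridors were used for bivariate functions in [6]. The subdivision count below is of the type found in [2] and in the analysis of the sandwich algorithm [16].

### 5.1 An implicit polygonal corridor

**Lemma 6** *For any integer $\mu\ge k$, one can set up, at cost $O(\mu\log(2+\kappa/\mu^2))$, a regular polygonal corridor $\mathcal P$ with $\mathcal C_\varepsilon\subseteq\mathcal P\subseteq\mathcal C$. It has $K\le10\mu$ blocks of at most $M\le2(1+\kappa/\mu^2)$ edges, and each vertex can be read at cost $O(1)$.*

*Proof* We use the standard fact that a convex or concave function on $I$ differs from its chord by at most $v(f,I)|I|/4$. It follows by comparing $f$ with its tangents at the two ends.

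Let $N$ be the least power of two with $N\ge\max(1,\kappa)$. Finding $N$ costs $O(\log(2+\kappa))$, which is within the stated bound. Divide each zone into $N$ equal cells, and let $\tilde l,\tilde h$ be the interpolants on this grid, which we never store. They are within $VL/(4N)\le\varepsilon/4$ of $l,h$. Interpolation preserves convexity and concavity, and it does not increase slope variation.

For an interval $I$ made of cells of one zone, $\tilde v(I)=v(\tilde l,I)+v(\tilde h,I)$ can be computed from four oracle calls. Let $\tau=VL/\mu^2$. Starting from the zones, bisect every interval with $\tilde v(I)|I|>\tau$. A single cell has $\tilde v=0$ and is never bisected.

Put $V_i=v(l,I_i)+v(h,I_i)$ and $R_i=(V_i|I_i|/\tau)^{1/2}$. At depth $d$ in zone $I_i$, the values $\tilde v(I)$ sum to at most $V_i$. So at most $\min(2^d,R_i^22^{-d})$ intervals are bisected at that depth, and at most $4R_i$ over all depths. By the Cauchy–Schwarz inequality, $\sum_iR_i\le(VL/\tau)^{1/2}=\mu$. We obtain at most $k+4\mu\le5\mu$ blocks at cost $O(\mu)$.

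Let $M$ be the least power of two with $M\ge\max(1,\kappa/\mu^2)$. On each block, interpolate on $M$ equal subintervals, or on its cells if it has fewer than $M$. The nodes belong to the fine grid, so each is read with one oracle call. The new interpolants $\bar l,\bar h$ are within $\tau/(4M)\le\varepsilon/4$ of $\tilde l,\tilde h$, and hence within $\varepsilon/2$ of $l,h$. The corridor $\mathcal P$ between $\bar l+\varepsilon/2$ and $\bar h-\varepsilon/2$ therefore satisfies the required inclusions.

It remains to ensure condition 2 of Definition 5. The concavity of a boundary on a block is read from its first and last slopes. If $\bar l$ is not convex and $\bar h$ is not concave, then $\bar h-\bar l$ is convex. We find a minimizing vertex by binary search and make it a knot. The width is then monotone on both sides. □

**Lemma 7** *Every instance satisfies $n^*(\mathcal C_\varepsilon)\le n^c(\mathcal C_\varepsilon)\le6m$.*

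*Proof* Choose $\eta>\varepsilon$ with $h-l\ge4\eta$. The zones and the breakpoints of an optimal solution for $\mathcal C$ cut $\mathbb D$ into at most $m$ intervals. On each of them, some line $p$ lies in $\mathcal C$, and $p-l$ is convex or concave.

Where $p-l\ge2\eta$, the line $p-\eta$ lies in $\mathcal C_\eta$. Where $p-l\le2\eta$, the line $p+\eta$ does. One of these two sets is an interval, so three segments suffice. This gives a function with at most $3m$ segments fitting $\mathcal C_\eta$. Since $\eta>\varepsilon$, each jump can be replaced by a short steep segment inside $\mathcal C_\varepsilon$. □

### 5.2 The main bound

**Algorithm 3** Computation of an $\varepsilon$-optimal PWL function

1. Set $\mu\leftarrow k$.
2. Set up $\mathcal P$ as in Lemma 6 and run at most $\mu$ rounds of Algorithm 1 on it.
3. If Algorithm 1 has finished, return its output. Otherwise, double $\mu$ and go to step 2.

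**Theorem 1** *On every instance in the sense of Definition 3, and for both versions of the problem, Algorithm 3 returns an $\varepsilon$-optimal PWL function. It is deterministic, uses only values of $l$ and $h$, and has cost*
$$O\big(m\log(2+\kappa/m^2)\big),$$
*with an absolute implied constant.*

*Proof* By Proposition 1, the output is optimal for $\mathcal P$. It is therefore $\varepsilon$-optimal, because $\mathcal C_\varepsilon\subseteq\mathcal P\subseteq\mathcal C$.

By Lemma 7, the algorithm stops at the latest when $\mu\ge6m$, so $\mu\le12m$ throughout. By Lemma 6 and Proposition 2, one iteration costs $O(\mu\log(2+\kappa/\mu^2))$. For $\mu\le12m$,
$$\log(2+\kappa/\mu^2)\le\log(2+\kappa/m^2)+2\log(12m/\mu).\tag{5}$$
Over the successive values of $\mu$, both $\sum\mu$ and $\sum\mu\log(12m/\mu)$ are $O(m)$. □

**Corollary 1** *Let $n(\cdot)$ denote $n^*$ or $n^c$. Suppose that an instance satisfies $n(\mathcal C_\gamma)=n(\mathcal C_{-\gamma})$ for some $\gamma\in(0,\varepsilon]$. Without knowing $\gamma$, one can compute a solution with exactly $n(\mathcal C)$ segments, together with a matching lower bound, at cost $O(m\log(2+VL/\gamma))$.*

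*Proof* Run Algorithm 3 with precision $\eta\le\varepsilon$ on $\mathcal C_{-\eta}$ and on $\mathcal C$. The resulting numbers of segments $n_-$ and $n_+$ satisfy
$$n(\mathcal C_{-\eta})\le n_-\le n(\mathcal C)\le n_+\le n(\mathcal C_\eta).$$
We stop when $n_-=n_+$, which holds once $\eta\le\gamma$. Take $\eta=VL/\kappa_j$, with $\kappa_0=\max(2,\kappa)$ and $\kappa_{j+1}=\kappa_j^2$. The bounds $O(m\log\kappa_j)$ on the successive costs form a geometric series, and the last $\kappa_j$ is at most $(2+VL/\gamma)^2$. □

For the corridors $f\pm\delta$, the optimum is a nonincreasing integer-valued function of $\delta$. Such a $\gamma$ therefore exists for every $\delta$ outside a set with no accumulation point in $(0,\infty)$.

**Remark 2** Let $f$ be a fixed nonlinear $C^2$ function with finitely many zones. On some interval $|f''|$ is bounded away from zero, and a segment inside $f\pm\delta$ covers only a length $O(\sqrt\delta)$ of that interval. Hence $m^2=\Omega(1/\delta)$. For $\varepsilon=\xi\delta$ with $\xi<1/2$, the cost is $O(\log(1/\xi))$ per segment on average, with a constant that depends on $f$ but not on $\delta$.

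**Remark 3** Boundaries such as $\sqrt x$ on $[0,1]$ have infinite slope variation. Suppose that, instead of $V$, we know an integer $N$ such that $l$ and $h$ oscillate by at most $\varepsilon/2$ on intervals of length $L/N$. Interpolate on $N$ equal cells per zone, then shift and split as in the end of the proof of Lemma 6. Proposition 2 and Lemma 7 give an $\varepsilon$-optimal solution at cost $O(m\log 2N)$. This is still logarithmic in $1/\varepsilon$ for Hölder continuous boundaries.

## 6 A matching lower bound

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $n,k\ge1$ be integers and let $\kappa\ge C(n+k)^2$. Consider a randomized algorithm, for either version, that returns an $\varepsilon$-optimal function with probability at least $2/3$ on every instance. On some instance with at most $k$ zones, $n^*(\mathcal C)\le n$ and $VL/\varepsilon=\kappa$, its expected number of oracle calls is at least*
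$$c\,(n+k)\log\frac{\kappa}{(n+k)^2}.$$
*This holds even if all instances have the form $f\pm\delta$ with $f\in C^\infty$, and the oracle returns all derivatives of $f$. When $k\le n$, the function $f$ can also be required to be convex.*

By Theorem 1 and (5), this bound is attained on the same class of instances, up to a constant factor.

The proof uses nested convex functions in the manner of Nemirovski and Yudin [10], and the string-guessing argument of Braun, Guzmán and Pokutta [3]. Independent search problems are also placed side by side in [1]. The difficulty specific to corridors is that a solution might move its breakpoints to avoid a region it has not explored. Lemma 8 rules this out.

### 6.1 Construction of the instances

Put $\rho_d=8^{-d}/2$, $\Delta_0=1/2$ and $\Delta_{d+1}=\Delta_d-32^{-d}/4$. All $\Delta_d$ are positive. To each word $w\in\{-,+\}^d$ we attach a center, defined by $c_\emptyset=1/2$ and $c_{w\pm}=c_w\pm\rho_d/4$. We set
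$$J_w=[c_w-\rho_d,\,c_w+\rho_d],\qquad\psi_w(x)=4^{-d}|x-c_w|-\Delta_d.$$
Let $\varphi_w$ be the maximum, on $[0,1]$, of $\psi_{w'}$ over all prefixes $w'$ of $w$, including $\emptyset$ and $w$. We have
$$\psi_{w\pm}(x)-\psi_w(x)=4^{-d}\big(\rho_d/2+|x-c_{w\pm}|/4-|x-c_w|\big).$$
This is nonnegative for $|x-c_w|\le\rho_d/2$, a set that contains $J_{w\pm}$. It is nonpositive for $|x-c_w|\ge3\rho_d/4$. Induction on the length of the words gives the following properties.

- **(a)** The function $\varphi_w$ is convex and 1-Lipschitz, and it equals $\psi_w$ on $J_w$. Its minimum is $-\Delta_{|w|}$, attained at $c_w\in[5/14,9/14]$.
- **(b)** It equals $\psi_\emptyset$ on $[0,1/8]\cup[7/8,1]$. In particular, it vanishes at $0$ and $1$ and is nonpositive.
- **(c)** If $w'$ extends $w$, then $J_{w'}\subseteq J_w$ and $\varphi_{w'}=\varphi_w$ outside $J_w$.
- **(d)** If neither of two words of length at most $H$ is a prefix of the other, their intervals are at distance at least $2\rho_H$.

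If $k\le n$, let $\nu=n$ and $\omega=32$. Otherwise, let $\nu=\lceil k/2\rceil$ and $\omega=0$. In both cases $(n+k)/4\le\nu\le n+k$. Set
$$\mathbb D=[0,\nu],\qquad V=64\nu,\qquad\varepsilon=64\nu^2/\kappa,$$
and let $H$ be the largest integer with $32^{-H}>28\varepsilon$. For $C$ large enough, we have $\varepsilon\le1/10$, $H\ge1$ and $H=\Omega(\log(\kappa/(n+k)^2))$.

Let $F$ be continuous, with $F(0)=0$ and slope $\omega i$ on the *cell* $[i-1,i]$. Given words $\theta=(\theta_1,\dots,\theta_\nu)$, let $\varphi(x)=\varphi_{\theta_i}(x-i+1)$ on cell $i$. Extend $F+\varphi$ beyond $\mathbb D$ with its end slopes, and convolve it with a fixed smooth probability density supported in $[-r,r]$, where
$$r=\min\{\varepsilon/(32\nu+1),\ \rho_H/2\}.$$
The result $f_\theta$ is smooth and satisfies $|f_\theta-F-\varphi|\le\varepsilon$. With $\Delta=\Delta_{H+1}$ and $\delta=\Delta/2+2\varepsilon$, let $\mathcal C^\theta$ be the corridor $f_\theta\pm\delta$. Its width exceeds $4\varepsilon$.

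If $\omega=32$, then $f_\theta$ is convex, with slope variation at most $32\nu$. If $\omega=0$, then by (b) it is concave on $[i-r,i+r]$ for $0<i<\nu$ and convex on the remaining intervals. This gives $2\nu-1\le k$ zones, on each of which its slope variation is at most $2$. So every $\mathcal C^\theta$ is a valid instance, and only its oracle depends on $\theta$.

Call $\theta$ *full* if all its words have length $H+1$. For a full $\theta$, let $\theta^{(i)}$ be obtained by deleting the last letter of $\theta_i$.

### 6.2 Every cell must be searched

**Lemma 8** *If $\theta$ is full, then $n^*(\mathcal C^\theta)\le n$, and no $\varepsilon$-optimal function for $\mathcal C^\theta$ fits any of the corridors $\mathcal C^{\theta^{(i)}}$.*

*Proof* Let $G=F-\Delta/2$. Since $-\Delta\le\varphi\le0$, we have $|f_\theta-G|\le\delta-\varepsilon$. So the continuous function $G$ fits $(\mathcal C^\theta)_\varepsilon$. This proves the first claim. It also shows that, in either version, an $\varepsilon$-optimal $g$ has at most $n$ segments if $\omega=32$, and one segment if $\omega=0$.

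For any tuple of words, with its corresponding $\varphi$, every point $(x,y)$ of the corridor satisfies
$$\varphi(x)-3\varepsilon\le y-G(x)\le\varphi(x)+\Delta+3\varepsilon.\tag{6}$$
We claim that
$$g-G\ge-4\varepsilon\quad\text{on each interval }(i-1+\varepsilon,\ i-\varepsilon).\tag{7}$$
If $\omega=0$, then $g-G$ is affine and, by (6), at least $-3\varepsilon$ at $0$ and $\nu$. This gives (7).

If $\omega=32$, subdivide $g$ so that it has exactly $n$ segments, with lines $q_i$ and breakpoints $y_0<\dots<y_n$. Let $G_i$ be the line that equals $G$ on cell $i$. Suppose that $y_i>i+\varepsilon$ for some $i$, and take the least such $i$. Then $0<i<n$, and $q_i$ lies in the corridor on $[i-1+\varepsilon,i+\varepsilon]$. By (6) and the slope jump of $G$ at $i$,
$$(q_i-G_i)(i-1+\varepsilon)\ge-4\varepsilon,\qquad(q_i-G_i)(i+\varepsilon)\ge-4\varepsilon+32\varepsilon.$$
Since $c_{\theta_i}-\varepsilon\ge1/4$, interpolation gives $(q_i-G_i)(i-1+c_{\theta_i})\ge4\varepsilon$. But $\varphi=-\Delta$ at this point, so (6) bounds the same quantity by $3\varepsilon$, a contradiction.

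Hence $y_i\le i+\varepsilon$ for all $i$. The same argument from right to left gives $y_i\ge i-\varepsilon$. The $i$-th segment therefore covers $(i-1+\varepsilon,i-\varepsilon)$, and (6) at the two ends of this interval gives (7).

Finally, let $w$ be the $i$-th word of $\theta^{(i)}$. By (6), a function fitting $\mathcal C^{\theta^{(i)}}$ satisfies, at $i-1+c_w$,
$$g-G\le-\Delta_H+\Delta_{H+1}+3\varepsilon=-32^{-H}/4+3\varepsilon<-4\varepsilon.$$
This is incompatible with (7). □

*Proof of Theorem 2* Fix a cell $i$. A call at $x$ *touches* a word $w$ of length at most $H$ if $x-i+1$ is within distance $r$ of $J_w$. By (d), a call touches at most one word of each length. By (c), if it does not touch $w$, its answer is the same for all $\theta_i$ that have $w$ as a prefix, the other words being fixed.

Let $\theta$ be full, and let $w$ be the prefix of $\theta_i$ of length $H$. Consider the event that the algorithm succeeds on $\mathcal C^\theta$ without touching $w$. On this event, with the same random choices, it returns the same function on $\mathcal C^{\theta^{(i)}}$, where it fails by Lemma 8. So the event has probability at most $1/3$. The run on $\mathcal C^\theta$ therefore touches $w$ with probability at least $2/3-1/3=1/3$.

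Now draw a full $\theta$ uniformly at random. Condition on the random choices of the algorithm and on all words except $\theta_i$. After each call, reveal the shortest prefix of $\theta_i$ that the call does not touch. If the call touches the prefix of length $H$, reveal all of $\theta_i$. The longest prefix revealed so far determines the entire history, so the unrevealed letters remain uniform and independent.

For $j\ge1$, a call reveals more than $j$ new letters only if the next $j$ unrevealed letters match the unique touched word of the corresponding length. This has probability at most $2^{-j}$. Each call thus reveals at most two new letters in conditional expectation. It reveals none if it is at distance more than $r$ from cell $i$.

Let $Q_i$ count the calls within distance $r$ of cell $i$. Without the conditioning, all $H+1$ letters are revealed with probability at least $1/3$. Hence $2\,\mathbb E[Q_i]\ge(H+1)/3$. Each call is counted for at most two cells, so the expected total number of calls is at least $\nu H/12$. Some full $\theta$ attains this average, and the bounds on $\nu$ and $H$ complete the proof. □

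**Remark 4** The zones cannot be dropped from the input. Take $f=0$ and $\delta=3\varepsilon$. For large $\kappa$, a smooth bump of height $7\varepsilon$, with three zones and $\int|f''|\le V/2$, can be placed in any of $\Omega(\kappa)$ disjoint intervals. No function fits both the flat corridor and a corridor with a bump. As above, each of these intervals must be probed with probability at least $1/3$, so $\Omega(\kappa)$ calls are needed.

## 7 Conclusion and future work

When the changes of concavity and a bound on the slope variation are given, $\varepsilon$-optimal corridor fitting has worst-case oracle complexity $\Theta(m\log(\kappa/m^2))$ for $\kappa\ge Cm^2$. Each change of concavity costs about as much as one more segment, and it causes no loss in the quality of the solution. The complexity is the same with or without continuity, and neither derivatives nor randomization reduce it.

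Our analysis assumes exact function values and exact real arithmetic, and we have not implemented the algorithm. A floating-point analysis and a comparison with the software of [4] and [18] are natural next steps. It would also be interesting to determine the complexity when bounds on higher derivatives are known, since the functions used in Theorem 2 are smooth but satisfy no such uniform bounds.

## References

1. Baran, I., Demaine, E.D.: Optimal adaptive algorithms for finding the nearest and farthest point on a parametric black-box curve. arXiv:cs/0307005 (2003)
2. Birman, M.Š., Solomjak, M.Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math. USSR-Sb. **2**, 295–317 (1967)
3. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory **63**, 4709–4724 (2017)
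4. Codsi, J., Ngueveu, S.U., Gendron, B.: LinA: a faster approach to piecewise linear approximations using corridors and its application to mixed-integer optimization. Math. Program. Comput. **17**, 265–306 (2025)
5. Dobkin, D.P., Souvaine, D.L.: Computational geometry in a curved world. Algorithmica **5**, 421–457 (1990)
6. Duguet, A., Ngueveu, S.U.: Piecewise linearization of bivariate nonlinear functions: minimizing the number of pieces under a bounded approximation error. In: Combinatorial Optimization (ISCO 2022). Springer (2022)
7. Duguet, A., Ngueveu, S.U., Lamothe, F.: On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint. arXiv:2609.28794 (2026)
8. Imai, H., Iri, M.: An optimal algorithm for approximating a piecewise linear function. J. Inf. Process. **9**, 159–162 (1986)
9. Kong, L., Maravelias, C.T.: On the derivation of continuous piecewise linear approximating functions. INFORMS J. Comput. **32**(3) (2020)
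10. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
11. Ngueveu, S.U.: Piecewise linear bounding of univariate nonlinear functions and resulting mixed integer linear programming-based solution methods. Eur. J. Oper. Res. **275**, 1058–1071 (2019)
12. O'Rourke, J.: An on-line algorithm for fitting straight lines between data ranges. Commun. ACM **24**, 574–578 (1981)
13. Overmars, M.H., van Leeuwen, J.: Maintenance of configurations in the plane. J. Comput. Syst. Sci. **23**, 166–204 (1981)
14. Rebennack, S., Kallrath, J.: Continuous piecewise linear delta-approximations for univariate functions: computing minimal breakpoint systems. J. Optim. Theory Appl. **167**, 617–643 (2015)
15. Rebennack, S., Krasko, V.: Piecewise linear function fitting via mixed-integer linear programming. INFORMS J. Comput. **32**, 507–530 (2020)
16. Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing **48**, 337–361 (1992)
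17. Suri, S.: A linear time algorithm for minimum link paths inside a simple polygon. Comput. Vis. Graph. Image Process. **35**, 99–110 (1986)
18. Warwicker, J.A., Rebennack, S.: Efficient continuous piecewise linear regression for linearising univariate non-linear functions. IISE Trans. (2025). https://doi.org/10.1080/24725854.2023.2299809
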